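# The Value of Clean Samples for Sequential Prediction under Adversarial Injections

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Goel et al. [6], an adversary injects instances into an i.i.d. stream, and the learner pays for every mistake but only for abstentions on clean rounds. For VC dimension $d$, Blanchard et al. [3] obtain total error $O(d\log T)$ when the clean distribution is known and $\Theta(\sqrt{dT})$ when it is unknown. We ask what happens in between, when the learner starts with $n$ unlabeled clean samples. Earlier guarantees give no improvement until $n$ reaches $\sqrt{dT}$. We show that samples, mistakes and abstentions trade off multiplicatively. Against oblivious adversaries, the optimal number of mistakes with $A\le T/8$ expected clean abstentions is
$$\Theta\Big(d+\frac{d^2T}{(n+d)A}\Big)$$
for every $n$, whenever $A/d$ is at least a fixed power of $T/d$. The resulting balanced rate is $\Theta(d\sqrt{T/(n+d)})$. We also show that censored feedback, which is essentially free without samples, costs a factor $\Omega(\log(n/d))$ with them, and at most a polylogarithmic factor. The censored upper bound extends to adaptive adversaries for classes of finite reduction dimension.

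## 1 Introduction

Consider a learner that receives instances one at a time and must guess their labels under an unknown target in a class $\mathcal F$. Finite VC dimension makes this task easy on i.i.d. data, but gives no protection against arbitrary sequences. The injection model of Goel et al. [6] mixes the two kinds of data. Clean instances come from a distribution $\mu$, and an adversary inserts correctly labeled instances among them. The learner cannot see the source of an instance. It may abstain, and an abstention is charged only if the instance was clean.

Blanchard, Edelman, Goel, Narayanan and Yu [3] recently analyzed two extremes of prior knowledge. If $\mu$ is known, total error $O(d\log T)$ is achievable. If nothing is known about $\mu$, the optimal product of mistakes and clean abstentions against oblivious adversaries is $\Theta(dT)$.

A deployed learner is usually at neither extreme, since it has a finite *bank* of $n$ samples collected before it was exposed to attack. The results of [3] suggest two ways to proceed. One can ignore the bank and pay $\sqrt{dT}$. One can also use the bank in place of $\mu$, for which the available abstention bound is of order at least $dT/n$ [3, Proposition 6.1]. By this accounting, a bank of fewer than $\sqrt{dT}$ samples is worthless. We ask whether that is so:

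> *How does the optimal mistake–abstention tradeoff depend on the number of clean samples available in advance?*

### 1.1 Main Contributions

Let $M^\star$ be the optimal expected number of mistakes over classes of VC dimension at most $d$, given an unlabeled bank of size $n$ and a budget of $A$ expected clean abstentions. Here feedback is full and the adversary is oblivious.

- For every fixed $\gamma\in(0,1)$, every $n\ge0$, and $d(T/d)^\gamma\le A\le T/8$, we prove
$$M^\star=\Theta_\gamma\Big(d+\frac{d^2T}{(n+d)A}\Big).$$
The upper bound on mistakes holds on every run. The lower bound holds even if the bank is labeled. If at most $K\ge d$ rounds are injected and $K$ is known, the formula holds with $K$ in place of $T$.

- For $n+d\le d(T/d)^{1-\gamma}$, the optimal total error is
$$\Theta_\gamma\Big(d\sqrt{T/(n+d)}\Big).$$
For constant $d$, a bank of $\sqrt T$ samples therefore reduces the error from $T^{1/2}$ to $T^{1/4}$. To reach total error $O(d\log(T/d))$, a bank of size $T/\log(T/d)$ suffices, and $n+d=\Omega(T/\log^2(T/d))$ is necessary.

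- Under censored feedback, for $d\ge17$ and $d\log(2+n/d)\le A\le cdT/(n+d)$, every learner can be forced to make
$$\Omega\Big(\frac{d^2T}{(n+d)A}\log\Big(2+\frac nd\Big)\Big)$$
mistakes. The two feedback models have the same rate at $n=0$ [3], so a bank separates them.

- We give a censored learner that matches the full-feedback tradeoff up to logarithmic factors. It also works against adaptive adversaries that see the bank, with $d(d+D)$ in place of $d^2$, where $D$ is the $O(d\log T)$-reduction dimension.

For smaller budgets and for censored feedback, polylogarithmic gaps remain between our bounds. All results are information-theoretic.

### 1.2 Technical Overview: A Replicated Shattering Potential

**A bank lets the learner refresh less often.** The learner measures its uncertainty on a *pool* of unlabeled points, which it keeps frozen for an epoch of $W$ rounds. If the pool contains $N$ clean points, the next clean point causes an abstention with probability about $d/N$, however contaminated the pool is. The bank guarantees $N\ge n$, and an epoch with many clean rounds raises $N$ for all later epochs. The abstentions then telescope to about $dW/n$ over the whole interaction. If each epoch costs $O(d)$ mistakes, there are $dT/W$ mistakes in total, and the product is $d^2T/n$.

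**Replicated witnesses.** A halving rule makes $d\log T$ mistakes per epoch. To remove the logarithm, we predict only when a mistake would shrink the potential by a polynomial factor. This creates new abstentions, on points whose true label removes a small part of the potential. These are hard to control with shattered sets, because a shattered set depends on up to $2^d$ hypotheses. We instead count sets together with $O(\log T)$ realizable labelings. Such a witness depends on few hypotheses, so a clean label rarely destroys it.

**Hiding the clean block from the bank.** Earlier lower bounds hide one clean block among many injected blocks. To match our upper bound, the bank must contain about $d$ points from the difficult part of $\mu$. In the earlier tree classes, one such point identifies the clean block. We use a class defined by a secret matrix, in which a small multiple of $d$ bank points look consistent with each block in turn.

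### 1.3 Related Work

**Adversarial injections.** Goel et al. [6] introduced the model and a one-point shattering inequality. Yu and Blanchard [15] gave the first guarantee for all VC classes with unknown $\mu$ and oblivious injections, and introduced the reduction dimension. Clean banks appear in [15] and [3] as a device inside the algorithm, where they are guessed from the stream.

Our potential modifies the weighted shattering potential of [3]. Lemmas 3.2 and 3.3 adapt their one-point decomposition and their count of bad positions. The oblivious part of Theorem 5.1 follows their union bound over restarted version spaces. The hidden clean block is due to Edelman and Goel [5].

Montasser [11] also freezes the contaminated history for an epoch at a time. His learner uses no bank and assumes bounded bracketing numbers, which finite VC dimension does not imply. It also handles agnostic labels.

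**Abstention with a training sample.** In PQ learning [8, 10], the learner has a clean labeled sample and sees the entire test set before predicting. Our learner decides online and can keep learning about $\mu$ from the contaminated stream.

**Other tools.** Using a lopsided vote to trade abstentions for mistakes goes back to Sayedi, Zadimoghaddam and Blum [13]. Our lower bounds use the idea of linear secret sharing [14] and a form of the leftover hash lemma [9]. The censored lower bound is related to self-directed learning [7], whose mistake bound is not controlled by the VC dimension [2].

## 2 Setup

Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ have VC dimension at most $d$, where $1\le d\le T$.

**Learning protocol.** The adversary chooses a distribution $\mu$ and a target $f^\star\in\mathcal F$. The learner receives a bank of $n$ independent unlabeled draws from $\mu$. Each round $t\in[T]$ then has three steps.

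1. The adversary secretly declares the round clean or injected. On a clean round, $x_t$ is a fresh draw from $\mu$. Otherwise the adversary picks $x_t$.
2. The learner sees $x_t$ and outputs $\hat y_t\in\{0,1,\bot\}$.
3. Under *full feedback*, the learner sees $y_t=f^\star(x_t)$. Under *censored feedback*, it sees $y_t$ only if $\hat y_t\ne\bot$.

We write $\mathsf{MisErr}$ for the number of rounds with $\hat y_t=1-y_t$, and $\mathsf{AbsErr}$ for the number of clean rounds with $\hat y_t=\bot$.

**Adversaries.** An *oblivious* adversary fixes the injected rounds and instances in advance, independently of the bank and the clean draws. An *adaptive* adversary may use the bank and the entire past.

A learner has *budget* $A$ if $\mathbb E[\mathsf{AbsErr}]\le A$ against every oblivious adversary. We define $M^\star=M^\star(d,n,T,A)$ as the infimum of those $M$ for which every class of VC dimension at most $d$ admits a full-feedback learner with budget $A$ and $\mathbb E[\mathsf{MisErr}]\le M$ against every oblivious adversary.

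**Notation.** For a set $S$ of labeled examples, $\mathcal F\cap S$ is the class of hypotheses consistent with $S$. We write $V^{x\to b}=\{f\in V:f(x)=b\}$, and $R_{-j}$ for a sequence $R$ with entry $j$ deleted. Logarithms are natural, $c$ and $C$ denote universal constants, and all events are assumed measurable. Throughout,
$$H:=10T/d,\qquad p:=\lceil4\log_2H\rceil.$$
In Theorems 4.1 and 5.1 we assume $n\le T$, since surplus samples can be discarded.

**Definition 2.1 (Reduction dimension [15]).** The class $\mathcal F$ has $\ell$-reduction dimension $D\ge1$ if, on any $N\ge D$ points, the classes $\mathcal F\cap S$ with $|S|\le\ell$ have at most $N^D$ distinct projections.

**Standard facts.** Besides Chernoff bounds, we use the following.

- **(F1)** [12] A class of VC dimension at most $d$ realizes at most $\sum_{i\le d}\binom Ni$ labelings of $N$ points. Moreover, $\sum_{i\le k}\binom Ni\le(eN'/k)^k$ for real $k>0$ and $N'\ge\max\{N,k\}$.
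- **(F2)** [4] Given $j\ge d$ i.i.d. examples labeled by $f^\star$, the probability that some consistent $f\in\mathcal F$ has $\mu(f\ne f^\star)>u$ is at most $2(2ej/d)^d2^{-uj/2}$.
- **(F3)** [1] Suppose a set family has at most $\Pi$ traces on any $2N$ points. With probability at least $1-\delta$ over $N$ i.i.d. draws, every set $S$ in the family satisfies $N\mu(S)\le2\,\#\{\text{draws in }S\}+4\log(4\Pi/\delta)$.

## 3 A Replicated Shattering Potential

Fix $\lambda\in[2,H]$. A *pool* is a sequence $R=(z_1,\dots,z_N)$ of at most $2T$ unlabeled instances.

**Definition 3.1 (Replicated potential).** A *witness* $\omega$ consists of a set $I\subseteq[N]$ and $p$ labelings $\sigma_1,\dots,\sigma_p\in\{0,1\}^I$. Its size is $|\omega|=|I|$ and its weight is $w(\omega)=(\lambda2^{-p})^{|I|}$. A class $V$ *supports* $\omega$ if each $\sigma_r$ is realized on $(z_i)_{i\in I}$ by some member of $V$. The potential is the total supported weight,
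$$\Phi_R(V):=\sum_{I\subseteq[N]}\lambda^{|I|}\left(\frac{\big|V|_I\big|}{2^{|I|}}\right)^p.$$
Let $\mathrm{Ext}(V,\omega)$ be the set of $x$ for which both $V^{x\to0}$ and $V^{x\to1}$ support $\omega$. Let $\Psi_R(V,x)$ be the total weight of the witnesses with $x\in\mathrm{Ext}(V,\omega)$.

Letting $p\to\infty$ would recover a weighted count of shattered sets, as in [3]. The first lemma shows that our finite $p$ already makes large witnesses negligible.

**Lemma 3.1 (Range and size).** Let $\varnothing\ne V\subseteq\mathcal F$. With sums taken over witnesses supported by $V$,
$$\sum_{|\omega|>10d}|\omega|\,w(\omega)\le\frac14,\qquad1\le\Phi_R(V)\le H^{20d},\qquad\sum_\omega|\omega|\,w(\omega)\le11d\,\Phi_R(V).$$

*Proof.* Let $k>10d$. By (F1), $V$ realizes at most $(ek/d)^d\le2^{k/2}$ labelings of a $k$-set. Since $N\le dH$, there are at most $(eN/k)^k\le(H/3)^k$ such sets. Using $\lambda\le H$ and $2^{p/2}\ge H^2$, the supported witnesses of size $k$ weigh at most
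$$(H/3)^k\lambda^k2^{-pk/2}\le3^{-k}.$$
Summing $k3^{-k}$ over $k>10$ gives the first claim.

The empty witness gives $\Phi_R(V)\ge1$. By (F1), there are at most $(H/3)^{10d}$ sets of size at most $10d$, and each carries weight at most $H^{10d}$. This gives the second claim. The last sum is at most $10d\,\Phi_R(V)+1/4$. ∎

### 3.1 Few pool positions extend many witnesses

**Lemma 3.2 (One-point decomposition).** For all $V$ and $x$,
$$\Phi_R(V^{x\to0})+\Phi_R(V^{x\to1})\le\Phi_R(V)+\Psi_R(V,x).$$

*Proof.* A witness supported by either branch is supported by $V$. The witnesses counted twice on the left are those counted by $\Psi_R(V,x)$. ∎

**Lemma 3.3 (Few bad positions).** Let $\varnothing\ne V\subseteq\mathcal F$. Then
$$\sum_{j}\Psi_{R_{-j}}(V,z_j)\le\frac{11d}\lambda\,\Phi_R(V).$$
Moreover, at most $22d$ positions $j$ are *bad*, meaning that $\Psi_{R_{-j}}(V,z_j)\ge\Phi_{R_{-j}}(V)/\lambda$.

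*Proof.* Let $\Phi^{(j)}$ be the weight of the supported witnesses whose set contains $j$. Then $\Phi_R(V)=\Phi_{R_{-j}}(V)+\Phi^{(j)}$, and Lemma 3.1 gives $\sum_j\Phi^{(j)}\le11d\,\Phi_R(V)$.

Suppose $\omega$ avoids $j$ and $z_j\in\mathrm{Ext}(V,\omega)$. Each of its $p$ labelings can be extended to $j$ by either label. This produces $2^p$ supported witnesses of total weight $\lambda w(\omega)$, and distinct $\omega$ produce distinct witnesses. Hence $\Phi^{(j)}\ge\lambda\Psi_{R_{-j}}(V,z_j)$, which proves the first claim.

A bad position therefore has $\Phi^{(j)}\ge\Phi_{R_{-j}}(V)$, that is, $\Phi^{(j)}\ge\Phi_R(V)/2$. There are at most $22d$ such positions. ∎

### 3.2 Accounting over epochs

Both of our learners use the following rule, with a threshold $\theta\in(0,1)$.

> **The $\theta$-rule.** On instance $x$, compute $P_b=\Phi_R(V^{x\to b})$ for $b\in\{0,1\}$. Abstain if $\min\{P_0,P_1\}>\theta\,\Phi_R(V)$. Otherwise predict a label with the larger $P_b$.

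They divide time into epochs. Within an epoch the pool is fixed, and $V$ contains $f^\star$ and only shrinks. After every mistake, $V$ is restricted to the true label.

**Proposition 3.1 (Mistakes per epoch).** Each epoch contains at most $20d\log H/\log(1/\theta)$ mistakes.

*Proof.* On a mistake the true label has the smaller $P_b$, so the potential is multiplied by at most $\theta$. It never increases within the epoch, and it stays in $[1,H^{20d}]$. ∎

Let $N_e$ be the number of clean rounds in epoch $e$, and let $N_{<e}$ be the number before it.

**Lemma 3.4 (Telescoping).** If $N_e\le W$ for all $e$, then for every $\nu>0$,
$$\sum_e\frac{N_e}{\nu+N_{<e}}\le\frac W\nu+\log\Big(1+\frac T\nu\Big).$$

*Proof.* Put $\nu_e=\nu+N_{<e}$. Then
$$\frac{N_e}{\nu_e}=N_e\Big(\frac1{\nu_e}-\frac1{\nu_{e+1}}\Big)+\frac{N_e}{\nu_{e+1}}\le W\Big(\frac1{\nu_e}-\frac1{\nu_{e+1}}\Big)+\log\frac{\nu_{e+1}}{\nu_e}.$$
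Both terms telescope. ∎

## 4 Full Feedback with Oblivious Corruptions

### 4.1 A Split-History Algorithm

A past example can enlarge the pool or constrain the version space. We assign each example to one of these roles at random, so that the version space is independent of the clean pool points.

> **Algorithm 1: Split-history learner**
>
> **Require:** a bank, an epoch length $W$, and parameters $\lambda,\theta$.
>
> 1. Set $R\gets$ the bank and $S\gets\varnothing$.
> 2. At the start of each epoch, set $V\gets\mathcal F\cap S$.
> 3. On each round, apply the $\theta$-rule to $x_t$, observe $y_t$, and set $V\gets V^{x_t\to y_t}$.
> 4. At the end of each epoch, toss a fair coin for each of its rounds $t$. On heads, append $x_t$ to $R$. On tails, add $(x_t,y_t)$ to $S$.

**Theorem 4.1 (Upper bound).** Against every oblivious adversary, Algorithm 1 has the following guarantees. The mistake bounds hold on every run.

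(a) With $\lambda=2$ and $\theta=3/4$,
$$\mathsf{MisErr}\le70d\Big\lceil\frac TW\Big\rceil\log H,\qquad\mathbb E[\mathsf{AbsErr}]\le\frac{45dW}{n+d}+45d\log H.$$

(b) With $\lambda\in[4,H]$ and $\theta=2/\lambda$,
$$\mathsf{MisErr}\le40d\Big\lceil\frac TW\Big\rceil\frac{\log H}{\log\lambda},\qquad\mathbb E[\mathsf{AbsErr}]\le\frac{45dW}{n+d}+C\lambda d\log^3H.$$

In (b), the leading abstention term does not depend on $\lambda$. Taking $\lambda$ to be a small power of $H$ therefore removes the logarithm from the mistake bound at only an additive cost.

### 4.2 Clean Abstentions from Extensions and Drops

Fix the adversary's choices, and regard all coins as tossed in advance. Let round $t$ be the $i$th clean round. Let $e$ be its epoch, and let $R$ and $V$ be the pool and version space at its start. We say that the round has

- a *large extension* if $\Psi_R(V,x_t)\ge\Phi_R(V)/\lambda$;
- a *large drop* if $\Phi_R(V)-\Phi_R(V^{x_t\to y_t})\ge\Phi_R(V)/\lambda$.

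Both bounds below use the inequality $\mathbb E[1/(1+\mathrm{Bin}(k,\frac12))]\le2/(k+1)$.

**Proposition 4.1.** The probability of a large extension is at most $45d/(n+d+N_{<e})$.

*Proof.* Condition on the coins and on all earlier clean instances outside the pool. This fixes $V$ and the injected pool points. The pool has $n+B$ clean points, where $B\sim\mathrm{Bin}(N_{<e},\frac12)$ is determined by the coins. These points and $x_t$ are still i.i.d.

A large extension says that the position of $x_t$ is bad in the pool obtained by appending $x_t$ to $R$. The potential does not depend on the order of the pool, so all $n+B+1$ clean positions are equally likely to be bad. By Lemma 3.3, the conditional probability is at most $22d/(n+B+1)$.

Since $n+B$ stochastically dominates $\mathrm{Bin}(n+N_{<e},\frac12)$, the unconditional probability is at most
$$\min\Big\{1,\frac{44d}{n+N_{<e}+1}\Big\}\le\frac{45d}{n+d+N_{<e}}.\qquad∎$$

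**Proposition 4.2.** The probability of a large drop is at most $C\lambda d\log^2H/i$.

*Proof.* Condition on the past and put $\mathrm{err}(V)=\sup_{f\in V}\mu(f\ne f^\star)$. For each supported witness, fix $p$ members of $V$ that realize its labelings. The witness remains supported unless one of them errs on $x_t$. The expected drop is therefore at most $p\,\mathrm{err}(V)\,\Phi_R(V)$. By Markov's inequality, a large drop has conditional probability at most $\lambda p\,\mathrm{err}(V)$.

The class $V$ is consistent with every earlier clean example whose coin is tails. Condition on the coins, and let $j$ be the number of these examples. For $j\ge d$, integrating (F2) and using $2ej/d\le H$ gives $\mathbb E[\mathrm{err}(V)]\le Cd\log H/(j+1)$. For $j<d$ the same bound is trivial. Averaging over $j\sim\mathrm{Bin}(i-1,\frac12)$ and using $p=O(\log H)$ proves the claim. ∎

*Proof of Theorem 4.1.* The mistake bounds follow from Proposition 3.1, using $\log(\lambda/2)\ge\frac12\log\lambda$ in case (b).

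In case (a), an abstention and Lemma 3.2 give $\Psi_R(V,x_t)>\Phi_R(V)/2$, which is a large extension. In case (b), they give
$$\frac2\lambda\Phi_R(V)<\Phi_R(V^{x_t\to1-y_t})\le\Psi_R(V,x_t)+\big[\Phi_R(V)-\Phi_R(V^{x_t\to y_t})\big],$$
so there is a large extension or a large drop.

By Proposition 4.1 and Lemma 3.4, the expected number of clean rounds with a large extension is at most $45dW/(n+d)+45d\log H$. By Proposition 4.2, the expected number with a large drop is at most
$$d+\sum_{d<i\le T}\frac{C\lambda d\log^2H}i=O(\lambda d\log^3H).\qquad∎$$

**Remark 4.1.** The bank need not be entirely clean. The proof is unchanged if its $n$ clean samples are mixed with up to $T-n$ obliviously chosen instances, since these act as injected pool points.

### 4.3 A Matching Lower Bound

**Theorem 4.2 (Lower bound).** For all $n\ge0$ and $1\le d\le A\le T/8$,
$$M^\star\ge c\Big(d+\frac{d^2T}{(n+d)A}\Big).$$
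This holds even if the learner is given the labels of the bank.

**Construction.** A hypothesis is a matrix $G$ over $\mathbb F_q$ with $\Theta(d)$ columns, whose rows are grouped into levels. An instance is a pair $(u,v)$, and its label depends on the first position where $v$ differs from $Gu$. We show that this class has VC dimension $O(d)$, regardless of the number of levels.

In block $j$, a fraction $\varepsilon\approx d/(n+d)$ of the instances agree with $Gu$ before level $j$ and are random from there on. The other instances equal a fixed uninformative point. With $q\approx A/d$, the labels of the first $\Theta(A)$ informative instances look like independent $\mathrm{Bernoulli}(1/q)$ bits. Predicting on them costs $\Omega(d)$ mistakes, and abstaining on them exceeds the budget if block $j$ is clean.

Now draw the bank from the distribution of the last level. Its informative points give only a small multiple of $d$ linear evaluations of each row, so they look random on every level that the stream has not yet passed. The learner must therefore treat each block in turn as possibly clean. There are about $\varepsilon T/A$ blocks, which gives the theorem. The full proof is in Appendix A.

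### 4.4 The Resulting Tradeoff

**Corollary 4.1 (Tight tradeoff).** Fix $\gamma\in(0,1)$. For all $n\ge0$ and $d(T/d)^\gamma\le A\le T/8$,
$$M^\star=\Theta_\gamma\Big(d+\frac{d^2T}{(n+d)A}\Big).$$
If the adversary is known to inject at most $K\in[d,T]$ rounds, the optimal number of mistakes is $\Theta_\gamma\big(d+d^2K/((n+d)A)\big)$.

*Proof.* If $T/d$ is bounded in terms of $\gamma$, always predicting makes $O_\gamma(d)$ mistakes. Otherwise, for $n\le T$, apply Theorem 4.1(b) with
$$\lambda=(T/d)^{\gamma/2},\qquad W=\Big\lfloor\frac{A(n+d)}{90d}\Big\rfloor.$$
Both abstention terms are at most $A/2$, and $\log H/\log\lambda\le4/\gamma$. For $n>T$, keeping $T$ samples already gives $O_\gamma(d)$ mistakes. The lower bound is Theorem 4.2.

With at most $K$ injections, use epochs of length $W$ until at least $2K$ rounds have passed. From then on, give length $\lceil\lambda t\rceil$ to an epoch that starts after $t$ rounds. There are $O(1/\gamma)$ of these later epochs. Each has $N_{<e}\ge t/2$, so by Proposition 4.1 it contains $O(\lambda d)$ expected clean rounds with a large extension. This is absorbed by the second abstention term. The total number of epochs is $O_\gamma(1+K/W)$, which gives the upper bound.

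For the lower bound, Proposition A.1 uses at most $d$ injections, and Propositions A.2 and A.3 can be run for $K$ rounds and followed by clean rounds. ∎

**Corollary 4.2 (Balanced rate).** Let $T\ge64d$ and $n+d\le T$. The minimax value of $\mathbb E[\mathsf{MisErr}+\mathsf{AbsErr}]$ is at least $cd\sqrt{T/(n+d)}$. It is $O_\gamma(d\sqrt{T/(n+d)})$ if $n+d\le d(T/d)^{1-\gamma}$, and it is $O(d\log H)$ if $n\ge T/\log H$.

*Proof.* Let $A=d\sqrt{T/(n+d)}$, which lies in $[d,T/8]$. The first claim is Theorem 4.2 at this budget. The second is Corollary 4.1 with exponent $\gamma/2$. The third is Theorem 4.1(a) with $W=T$. ∎

## 5 Censored Feedback and Adaptive Adversaries

Algorithm 1 uses the labels of rounds on which it abstains. Without these labels, we put every instance in the pool and update the version space only after mistakes.

> **Algorithm 2: Censored learner**
>
> **Require:** a bank and an epoch length $W$. Use $\lambda=2$ and $\theta=3/4$.
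>
> 1. At the start of each epoch, let $R$ consist of the bank and all earlier instances, and set $V\gets\mathcal F$.
> 2. On each round, apply the $\theta$-rule to $x_t$. After a mistake, set $V\gets V^{x_t\to y_t}$.

**Theorem 5.1 (Censored upper bound).** On every run, Algorithm 2 makes at most $70d\lceil T/W\rceil\log H$ mistakes. Moreover,
$$\mathbb E[\mathsf{AbsErr}]\le C\,\Gamma\Big(\frac W{n+\Gamma}+\log(2T)\Big)$$
in each of the following cases:

- the adversary is oblivious and $\Gamma=d\log^2(2T)$;
- the adversary is adaptive, $\mathcal F$ has $\ell$-reduction dimension $D$ for $\ell=\lfloor70d\log H\rfloor+10d$, and $\Gamma=d+D\log^2(2T)$.

For any budget $A\ge2C\,\Gamma\log(2T)$, tuning $W$ gives
$$\mathsf{MisErr}=O\Big(\Big(d+\frac{d\,\Gamma\,T}{(n+\Gamma)A}\Big)\log H\Big).$$
Replication is also useful in the adaptive case. It makes each set $\mathrm{Ext}(V,\omega)$ an intersection of only $p$ disagreement regions, so uniform convergence applies directly to the contaminated pool.

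The next theorem shows that some logarithmic loss is unavoidable.

**Theorem 5.2 (The cost of censoring).** Let $d\ge17$ and $d\log(2+n/d)\le A\le cdT/(n+d)$. There is a class of VC dimension at most $d$ on which every censored learner with budget $A$ has
$$\mathbb E[\mathsf{MisErr}]\ge c\,\frac{d^2T}{(n+d)A}\log\Big(2+\frac nd\Big)$$
against some oblivious adversary. This holds even if the bank is labeled.

The informative clean points make up only a fraction $\varepsilon\approx d/n$ of a block. The adversary uses the remaining rounds to hide them behind $\log_2(1/\varepsilon)$ unknown linear tests. Under full feedback, the learner could learn these tests while abstaining. Under censored feedback it must learn them by predicting, at a cost of $\Omega(d)$ mistakes each. Both theorems are proved in Appendix B.

## 6 Conclusion

A bank of $n$ clean samples divides the optimal product of mistakes and clean abstentions by $1+n/d$. It also makes censored feedback strictly harder than full feedback. Two questions remain open.

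**The exact cost of censoring.** The ratio between the censored and full-feedback mistake bounds is at least of order $\log(2+n/d)$ and at most of order $\log^3T$. Most of this gap comes from the union bound over version spaces.

**Small abstention budgets.** When $A\ge Cd\log H$ but $A/d$ is subpolynomial in $T/d$, Theorems 4.1 and 4.2 differ by up to a factor $\log H$. For $n=0$ this factor can be removed [3]. We do not know whether it can be removed for all $n$.

## References

1. M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 1993.
2. S. Ben-David, N. Eiron and E. Kushilevitz. On self-directed learning. *COLT*, 1995.
3. M. Blanchard, E. Edelman, S. Goel, S. Narayanan and J. Yu. Tight mistake–abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579, 2026.
4. A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.
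5. E. Edelman and S. Goel. Reliable abstention under adversarial injections: tight lower bounds and new upper bounds. arXiv:2602.20111, 2026.
6. S. Goel, S. Hanneke, S. Moran and A. Shetty. Adversarial resilience in sequential prediction via abstention. *NeurIPS*, 2023.
7. S. Goldman and R. Sloan. The power of self-directed learning. *Machine Learning*, 1994.
8. S. Goldwasser, A. Kalai, Y. Kalai and O. Montasser. Beyond perturbations: learning guarantees with arbitrary adversarial test examples. *NeurIPS*, 2020.
9. R. Impagliazzo, L. Levin and M. Luby. Pseudo-random generation from one-way functions. *STOC*, 1989.
10. A. Kalai and V. Kanade. Towards optimally abstaining from prediction with OOD test examples. *NeurIPS*, 2021.
11. O. Montasser. Agnostic online learning with reliable abstention. arXiv:2611.37947, 2026.
12. N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 1972.
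13. A. Sayedi, M. Zadimoghaddam and A. Blum. Trading off mistakes and don't-know predictions. *NeurIPS*, 2010.
14. A. Shamir. How to share a secret. *Communications of the ACM*, 1979.
15. J. Yu and M. Blanchard. Distribution-free sequential prediction with abstentions. arXiv:2602.17918, 2026.

## A Proof of the Full-Feedback Lower Bound

In all lower bounds the bank is labeled. We use random oblivious adversaries, which we call *worlds*. A learner with budget $A$ has $\mathbb E[\mathsf{AbsErr}]\le A$ in every world. A lower bound on its expected mistakes in a world holds for some fixed adversary in that world.

### A.1 Two elementary cases

**Proposition A.1.** If $A\le T/8$, then $M^\star\ge d/8$.

*Proof.* Let $\mu$ be uniform on $[0,1]$, and let $\mathcal F$ consist of the indicators of sets of size at most $d$. Call a round *open* if fewer than $d$ injections precede it. Each open round is injected independently with probability $\eta=d/(2T)$, using a uniform instance. The target is the indicator of the injected instances.

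By Markov's inequality, all rounds are open with probability at least $1/2$. On an open round, the label is $1$ with probability $\eta$, given the bank, the past and the current instance. An abstention on such a round is thus charged with probability at least $1/2$, and a prediction errs with probability at least $\eta$. The expected number of mistakes is at least $\eta(T/2-2A)\ge d/8$. ∎

The next proposition dilutes the construction of Edelman and Goel [5] so that the bank misses it.

**Proposition A.2.** Let $A\ge1$ and $a=\lceil A\rceil$. Then $M^\star\ge\frac1{32}\big\lfloor T/(16a(n+1))\big\rfloor$.

*Proof.* Set $\varepsilon=1/(2n+2)$, $W=16a(n+1)$, $q=64a$ and $L=\lfloor T/W\rfloor$. The domain consists of the nodes of a $q$-ary tree of depth $L$ and an extra point $o$. The hypotheses are the indicators of root-to-leaf paths, a class of VC dimension at most one. The target is a uniformly random path.

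Let $P_j$ be uniform on the children of the path's node at depth $j-1$, and let $\mu_j=(1-\varepsilon)\delta_o+\varepsilon P_j$. Block $j\in[L]$ consists of $W$ draws from $\mu_j$. Leftover rounds are injected copies of $o$. In world $j$, we have $\mu=\mu_j$ and only block $j$ is clean. In world $0$, we have $\mu=\delta_o$ and every round is injected.

In world $j$, the bank contains only $o$ with probability at least $1/2$. Given this event, the learner's view has the same law as in world $0$. So in world $0$ the learner abstains at most $2a$ times in block $j$, in expectation.

Call a draw from $P_j$ *open* if it shows a new child, the positive child has not appeared earlier, and at most $q-2$ children have appeared earlier. Since $\varepsilon W=8a$, a union bound and Markov's inequality show that a draw from $P_j$ fails to be open with probability at most
$$\frac{16a}q+\frac{8a}{q-1}\le\frac12.$$
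The block therefore has at least $4a$ open draws in expectation. On an open draw, the positive child is uniform among between $2$ and $q$ candidates, including the current one, so a prediction errs with probability at least $1/q$. Each block contributes at least $(4a-2a)/q=1/32$ expected mistakes in world $0$. ∎

### A.2 Linear agreement classes

For $w\in\mathbb F_q^\ell$, let $\mathrm{ord}(w)$ be its first nonzero position, with $\mathrm{ord}(0)=\ell+1$. Fix a coloring $\chi:[\ell+1]\to\{0,1\}$ with $\chi(\ell+1)=0$. The *linear agreement class* on $\mathbb F_q^m\times\mathbb F_q^\ell$ consists of the functions
$$f_G(u,v)=\chi\big(\mathrm{ord}(v-Gu)\big),\qquad G\in\mathbb F_q^{\ell\times m}.$$
The point $o=(0,0)$ has label $0$ under every hypothesis.

**Lemma A.1.** For all $q$, $\ell$ and $\chi$, this class has VC dimension less than $17m$.

*Proof.* Fix $N=17m$ points $(u_i,v_i)$. Given $G$, put $\delta_i=\mathrm{ord}(v_i-Gu_i)$. Scan the points in nonincreasing order of $\delta_i$, and keep each one whose $u_i$ is outside the span of those already kept. The set $B$ of kept indices has size at most $m$.

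Write $u_i=\sum_{b\in B}c_{ib}u_b$ and $S_i=\{b:c_{ib}\ne0\}$. Define
$$r_i=v_i-\sum_{b}c_{ib}v_b,\qquad\rho_i=\mathrm{ord}(r_i),\qquad\tau_i=\min_{b\in S_i}\delta_b,$$
with $\tau_i=\ell+1$ if $S_i$ is empty. Both $S_i$ and $\rho_i$ depend on $G$ only through $B$. The scanning order gives $\delta_i\le\tau_i$. Also,
$$v_i-Gu_i=r_i+\sum_{b\in S_i}c_{ib}(v_b-Gu_b),$$
and the sum vanishes before position $\tau_i$. Hence $\delta_i=\min\{\rho_i,\tau_i\}$.

The labeling of the $N$ points is therefore determined by $B$ and the two sets
$$\{i:\rho_i\le\tau_i\}\qquad\text{and}\qquad\{i:\chi(\tau_i)=1\}.$$
Fix $B$. The first set is cut out from the fixed vectors $\rho_i\mathbf 1_{S_i}\in\mathbb R^B$ by the orthant $\{y:y_b\le\delta_b\text{ for all }b\}$. For the second, list $B$ in nondecreasing order of $\delta_b$. Give the $k$th element weight $2^{-k}$ if $\chi(\delta_b)=1$, and $-2^{-k}$ otherwise. Then $\chi(\tau_i)=1$ exactly when $S_i$ has positive total weight. So the second set is cut out from the vectors $\mathbf 1_{S_i}$ by a homogeneous halfspace.

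Orthants and homogeneous halfspaces in $\mathbb R^B$ have VC dimension at most $m$. By (F1), there are at most $(17e)^m$ choices for $B$, and then for each of the two sets. Since $(17e)^3<2^{17}$, fewer than $2^N$ labelings occur. ∎

We also need a truncated form of the leftover hash lemma.

**Lemma A.2.** Let $a$ be uniform on a finite set $\mathcal A$ and independent of $X$. Suppose the variables $h_{a'}(X)$, for $a'\in\mathcal A$, are pairwise independent with a common law $Q$ on a finite set. Let $Y\sim Q$ be independent of $X$. For every set $\mathcal T$ of values, the total variation distance between $(X,h_a(X))$ and $(X,Y)$ is at most
$$Q(\mathcal T^c)+\sqrt{|\mathcal T|/|\mathcal A|}.$$

*Proof.* Let $\pi_X(y)$ be the fraction of $a'$ with $h_{a'}(X)=y$. It has mean $Q(y)$ and variance at most $Q(y)/|\mathcal A|$. The distance equals $\frac12\sum_y\mathbb E|\pi_X(y)-Q(y)|$. Bound each term by $2Q(y)$ outside $\mathcal T$ and by $\sqrt{Q(y)/|\mathcal A|}$ inside $\mathcal T$, and apply Cauchy–Schwarz. ∎

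### A.3 The main construction

**Proposition A.3.** There is a universal $m_0$ such that, if $m=\lfloor d/17\rfloor\ge m_0$ and $A\ge d$, then
$$M^\star\ge\frac m{1600}\Big\lfloor\frac{mT}{8000A(n+m)}\Big\rfloor.$$

*Proof.* Choose a prime $q\in[4000A/m,\,8000A/m]$ and set
$$\varepsilon=\frac m{100(n+m)},\qquad W=q(n+m),\qquad L=\lfloor T/W\rfloor.$$
Then $\varepsilon n\le m/100$ and $\varepsilon W=qm/100\ge40A$. Choose $s$ with $(n+T)q^{-s}\le1/100$.

**Step 1: the class.** Use a linear agreement class whose positions form $L+1$ consecutive levels. Each level has one *lead* position of color $0$, followed by $s$ *lock* positions of color $1$. Draw the rows of $G$ independently and uniformly from $\mathcal A=\{1\}\times\mathbb F_q^{m-1}$. Let $a_j$ be the row at the lead of level $j$.

Under $P_j$, the vector $u$ is uniform, and $v$ equals $Gu$ on the levels before $j$ and is uniform elsewhere. The *nominal label* of such a draw is $1$ if its level-$j$ lead symbol equals $\langle a_j,u\rangle$, and $0$ otherwise. This is the true label unless $v$ matches $Gu$ on the entire lock of level $j$, which has probability $q^{-s}$.

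**Step 2: the worlds.** Let $\mu_j=(1-\varepsilon)\delta_o+\varepsilon P_j$, and call a draw from the second component *active*. Block $j\in[L]$ consists of $W$ draws from $\mu_j$. Leftover rounds are injected copies of $o$. In world $j\le L$, we have $\mu=\mu_j$ and only block $j$ is clean. In world $L+1$, we have $\mu=\mu_{L+1}$ and every round is injected.

Fix $j\le L$. The *view* consists of the bank and blocks $1,\dots,j$, with their labels and activity indicators. Define a reference law $Q_j$ for the view as follows. The earlier blocks carry their nominal labels. The bank and block $j$ are drawn from $\mu_j$, but their active points receive independent $\mathrm{Bernoulli}(1/q)$ labels.

**Step 3: both worlds are close to the reference.** We claim that, in worlds $j$ and $L+1$, the law of the view is within $1/20$ of $Q_j$ in total variation.

Replacing true labels by nominal ones costs at most $1/100$. Now condition on the activity indicators, the rows of the levels before $j$, and the earlier blocks. These have the same law in all three experiments and are independent of the remaining rows.

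Let $k$ and $r$ be the numbers of active points in the bank and in block $j$. Except with probability $e^{-\Omega(m)}$, we have $k\le m/50$ and $r\le qm/50$, and we assume this below. Call a binary string *light* if it has at most $m/8$ ones. For a fixed length of at most $qm/25$, (F1) bounds the number of light strings by $(8eq/25)^{m/8}\le q^{m/8}$. A $\mathrm{Bernoulli}(1/q)$ string of this length is light except with probability $e^{-\Omega(m)}$.

*World $j$.* Let $X$ be the $k+r$ active instances, which are independent of $a_j$. Let $h_a(X)$ be their nominal labels when $a_j=a$. For $a\ne a'$, a uniform $u$ and an independent uniform lead symbol $z$, the pair
$$\big(z-\langle a,u\rangle,\ z-\langle a',u\rangle\big)$$
is uniform on $\mathbb F_q^2$. So the strings $h_a(X)$ are pairwise independent, and each has independent $\mathrm{Bernoulli}(1/q)$ entries. Lemma A.2, with $\mathcal T$ the light strings, bounds the distance from $Q_j$ by
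$$e^{-\Omega(m)}+\sqrt{q^{m/8}/q^{m-1}}=e^{-\Omega(m)}.$$

*World $L+1$.* Let $X$ consist of the $r$ active instances of block $j$ and the vectors $u_1,\dots,u_k$ of the active bank points. Let $h_a(X)$ consist of the $r$ nominal labels and the bank's level-$j$ lead symbols $\langle a,u_1\rangle,\dots,\langle a,u_k\rangle$. Any two distinct elements of $\mathcal A$ are linearly independent, so these outputs are again pairwise independent. Their common law has independent Bernoulli labels and uniform symbols. Take $\mathcal T$ to be the outputs with a light label string, so that $|\mathcal T|\le q^{m/4}$. Lemma A.2 shows that this part of the view is within $e^{-\Omega(m)}$ of its law under $Q_j$.

It remains to consider the later coordinates and the labels of the active bank points. Except with probability $q^{k-m+1}=e^{-\Omega(m)}$, the vectors $u_1,\dots,u_k$ are linearly independent after their first coordinates are deleted. On this event, each row after $a_j$ takes independent uniform values on them, independently of the other rows and of $(X,h_{a_j}(X))$. So the remaining coordinates through level $L$ are independent and uniform. Level $L+1$ is uniform by definition, and the nominal labels, which are determined by $a_{L+1}$, are independent $\mathrm{Bernoulli}(1/q)$ bits. This is also their conditional law under $Q_j$.

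The claim follows once $m_0$ is large enough.

**Step 4: counting mistakes.** In world $j$, Markov's inequality shows that the learner abstains on more than $\varepsilon W/4\ge10A$ active rounds of block $j$ with probability at most $1/10$. Under $Q_j$, this probability is at most $3/20$. Also, $r\ge\varepsilon W/2$ with probability at least $19/20$. So under $Q_j$, with probability at least $4/5$, the learner predicts on at least $\varepsilon W/4=qm/400$ active rounds of block $j$.

Under $Q_j$, each such prediction errs with conditional probability at least $1/q$. By a Chernoff bound, the probability of making this many predictions with fewer than $m/800$ mistakes is at most $e^{-m/3200}\le1/20$. Thus block $j$ contains at least $m/800$ mistakes with probability at least $3/4$ under $Q_j$, and at least $7/10$ in world $L+1$. Summing over $j$ gives at least $Lm/1600$ expected mistakes in world $L+1$. ∎

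*Proof of Theorem 4.2.* Put $y=d^2T/((n+d)A)$. Proposition A.2 for $d<17m_0$, and Proposition A.3 for $d\ge17m_0$, give $M^\star\ge cy-d$. Proposition A.1 gives $d\le8M^\star$. Hence $9M^\star\ge cy$, and the theorem follows. ∎

## B Proofs for Censored Feedback

### B.1 The upper bound

We first reduce the abstention bound to a one-sided concentration statement.

**Lemma B.1.** Let $\lambda=2$, $\theta=3/4$, $V\neq\varnothing$, $N\ge1$ and $\Delta\ge0$. Suppose that every supported witness $\omega$ of size at most $10d$ satisfies
$$N\mu(\mathrm{Ext}(V,\omega))\le2\,\#\{j:z_j\in\mathrm{Ext}(V,\omega)\}+\Delta.\tag{1}$$
Then the $\theta$-rule abstains on $x\sim\mu$ with probability at most $4(11d+\Delta)/N$.

*Proof.* Let $\Psi'(x)$ be the part of $\Psi_R(V,x)$ due to witnesses of size at most $10d$. By Lemma 3.2, an abstention implies $\Psi_R(V,x)>\Phi_R(V)/2$. By Lemma 3.1, it then implies $\Psi'(x)>\Phi_R(V)/4$.

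A witness containing $j$ cannot be supported by both branches at $z_j$. Multiplying (1) by $w(\omega)$, summing, and applying Lemma 3.3 therefore gives
$$N\,\mathbb E_x[\Psi'(x)]\le2\sum_j\Psi_{R_{-j}}(V,z_j)+\Delta\Phi_R(V)\le(11d+\Delta)\Phi_R(V).$$
Markov's inequality completes the proof. ∎

*Proof of Theorem 5.1.* Proposition 3.1 gives the mistake bound. It also shows that $V$ is always defined by at most $k=\lfloor70d\log H\rfloor$ examples from the current epoch. We verify (1) with $\Delta=O(\Gamma)$, where $N=n+N_{<e}$ is the number of clean pool points.

*Oblivious adversaries.* Fix the adversary's choices and a round $t$. Fix a set $J$ of at most $k$ earlier rounds of its epoch, and a witness $\omega$ with index set $I$ of size at most $10d$. Let $V_J$ be the version space defined by the rounds in $J$.

Conditioning on the instances indexed by $J$ and $I$ fixes $\mathrm{Ext}(V_J,\omega)$. At least $N-10d$ clean pool points remain i.i.d. By a Chernoff bound, (1) holds for $(V_J,\omega)$ with $\Delta=10d+8\log(1/\delta)$, except with probability $\delta$. There are at most $(T+1)^k(2T2^p+1)^{10d}$ pairs $(J,\omega)$. A union bound gives (1) for all of them with $\Delta=O(d\log^2(2T))$, except with probability $1/T$.

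*Adaptive adversaries.* We may assume $D\le T$, since the claim is otherwise trivial. Generate the bank and the successive clean draws from one i.i.d. sequence. The clean pool points then always form a prefix of this sequence.

For each labeling $\sigma_r$ of $\omega$, consider the members of $V$ that realize it. The set $\mathrm{Ext}(V,\omega)$ is the intersection of the disagreement regions of these $p$ classes. When $|\omega|\le10d$, each of these classes is defined by at most $k+10d=\ell$ examples. The projection of a class determines the trace of its disagreement region. So the family of all such intersections has at most $(4T)^{pD}$ traces on any $4T$ points.

Apply (F3) to each prefix length $N\le2T$ with $\delta=1/(2T^2)$. Except with probability $1/T$, (1) holds on all rounds with $\Delta=O(D\log^2(2T))$.

*Summation.* In both cases, the failure events contribute at most one expected abstention. Choose $\Gamma'=C'\Gamma\ge4(11d+\Delta)$, where $C'\ge1$ is universal. When (1) holds, a clean round of epoch $e$ causes an abstention with conditional probability at most
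$$\min\Big\{1,\frac{\Gamma'}{n+N_{<e}}\Big\}\le\frac{2\Gamma'}{n+\Gamma'+N_{<e}}.$$
Lemma 3.4 holds for every realized sequence $(N_e)$, and gives the stated bound. ∎

### B.2 The lower bound

*Proof of Theorem 5.2.* Set
$$m=\lfloor d/17\rfloor,\qquad h=\Big\lceil\log_2\frac{100(n+m)}m\Big\rceil,\qquad\varepsilon=2^{-h},\qquad W=\frac{8\lceil2A+mh\rceil}\varepsilon,\qquad L=\lfloor T/W\rfloor.$$
Then $h=\Theta(\log(2+n/d))$, $h\ge7$ and $\varepsilon n\le m/100$. The assumptions on $A$ give $W\le CA(n+d)/d$ and, for small enough $c$, $L\ge1$. It therefore suffices to force $hm/64$ expected mistakes in each of $L$ blocks. Choose $s$ with $T(n+T)2^{-s}\le1/100$.

**Step 1: the class.** Use a linear agreement class over $\mathbb F_2$ with $L$ levels. Each level has $h$ *test* positions followed by $s$ *lock* positions. The test positions alternate in color, ending with color $1$. The lock positions have color $0$. Draw $G$ uniformly.

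Define $P_j$ as in Proposition A.3, so that $v=Gu$ under $P_{L+1}$. For $j\le L$, call a draw from $P_j$ *deep* if $v$ agrees with $Gu$ on all test positions of level $j$. Given $G$, this has probability $\varepsilon$, independently of $u$. Write $P_j=\varepsilon P_j^++(1-\varepsilon)P_j^-$ for the decomposition into deep and other draws.

The *nominal label* of a draw from $P_j$ is the color of its first failed level-$j$ test, or $0$ if it is deep. It differs from the true label only if $v$ matches $Gu$ on the entire lock. So using nominal labels changes the expectation of any count of rounds by at most $1/100$.

**Step 2: the worlds.** Block $j$ consists of $W$ draws from $\frac12\delta_o+\frac12P_j$. Leftover rounds are injected copies of $o$.

In world $j\le L$, let $\mu=(1-\varepsilon)\delta_o+\varepsilon P_j^+$. Each round of block $j$ is declared clean by an independent fair coin, tossed in advance. Its other rounds are injected from $\varepsilon\delta_o+(1-\varepsilon)P_j^-$. This gives the block the required law, and every deep round in it is clean. All other blocks are injected. In world $L+1$, let $\mu=(1-\varepsilon)\delta_o+\varepsilon P_{L+1}$ and inject every round.

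Let $k$ be the number of bank draws from the second component of $\mu$. Let $\mathcal G$ be the event that $k\le m/2$ and that the vectors $u$ of these draws are linearly independent. In every world,
$$\mathbb P(\mathcal G^c)\le\frac1{50}+\frac{\mathbb E[2^k]-1}{2^m}\le\frac1{50}+\frac{e^{m/100}-1}{2^m}\le\frac1{10}.$$

Fix $j\le L$, use nominal labels, and condition on $\mathcal G$. Blocks $1,\dots,j$ depend only on the rows of $G$ up to the last test of level $j$. In both worlds $j$ and $L+1$, the $k$ bank points agree with $Gu$ on these rows and have label $0$. Their later coordinates are independent and uniform, by definition in world $j$ and by linear independence in world $L+1$.

Hence these rows, the bank, and blocks $1,\dots,j$ have the same joint law in the two worlds. We work under this common law. The budget in world $j$ bounds the expected number of abstentions on deep rounds of block $j$ by $(A+\frac1{100})/0.9\le2A$.

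**Step 3: information costs mistakes.** Let $g_1,\dots,g_h$ be the test rows of level $j$. Give the learner all rows of the earlier levels. We maintain subspaces $U_1\supseteq\dots\supseteq U_h$ of $\mathbb F_2^m$ with the following invariant. Given everything revealed so far, the rows $g_i$ are independent, and each is uniform subject to its known values on $U_i$. Initially every $U_i$ is the span of the $k$ bank vectors. Unlabeled instances of block $j$ are independent of these rows, so abstentions preserve the invariant.

For a draw $(u,v)$ from $P_j$, let $\kappa$ be the number of indices $i$ with $u\in U_i$. Call the draw *risky* if $\kappa<h$ and it passes the first $\kappa$ tests. The label of any other draw is already determined by the revealed information.

When the learner predicts on a risky draw, reveal $\langle g_i,u\rangle$ for $i=\kappa+1,\kappa+2,\dots$, stopping at the first failed test or at $i=h$. Add $u$ to each corresponding $U_i$. This determines the label and preserves both the nesting and the invariant.

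The revealed values are independent fair bits. Since the colors alternate, each label has conditional probability at least $1/4$, so the prediction errs with probability at least $1/4$. The same prediction increases $\sum_i\dim U_i$ by at most $2$ in conditional expectation.

**Step 4: the learner must acquire information.** Let $Z$ be the number of predictions on risky draws in block $j$. There are two cases.

Suppose that $U_h=\mathbb F_2^m$ at the end of the block with probability at least $1/2$. On this event, $\sum_i\dim U_i$ has grown by $h(m-k)\ge hm/2$. Step 3 then gives $\mathbb E[Z]\ge hm/8$.

Otherwise, before each round, $U_h$ is a proper subspace with probability at least $1/2$. Given $G$ and such a past, the round is deep with $u\notin U_h$ with probability at least $\varepsilon/4$. Every such round is risky. The block thus contains at least $W\varepsilon/8\ge2A+mh$ deep risky rounds in expectation. The learner abstains on at most $2A$ of them in expectation, so $\mathbb E[Z]\ge mh$.

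In both cases, block $j$ contains at least $hm/32$ expected mistakes under the common law. Removing the conditioning and restoring the true labels leaves at least
$$0.9\cdot\frac{hm}{32}-\frac1{100}\ge\frac{hm}{64}$$
expected mistakes in block $j$ of world $L+1$. Summing over $j\in[L]$ proves the theorem. ∎
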